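# Each Change of Step Size Halves the Worst-Case Last-Iterate Exponent of a Mann Forward–Backward Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Mann iteration which composes a forward–backward step with a nonexpansive mapping. It is known to converge weakly to a common solution, if one exists, however the step sizes move in a fixed admissible interval. We determine what this freedom costs at the $n$-th iterate, for a constant Mann weight, no inertia and an initial distance at most one from the solution set. With at most $k$ changes of step size, the worst-case residual over all Hilbert spaces has order $n^{-1/2^{k+2}}$, uniformly in $k$. Thus about $\log_2\log_2 n$ changes destroy every uniform rate. If each change is at most $\varepsilon\le 1$, the order is $(1/n+\varepsilon)^{1/4}$. When the inclusion comes from convex minimization, a uniform rate survives arbitrary changes, but it lies between two negative powers of $\log n$.

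**Keywords:** inclusion problem; nonexpansive mapping; forward–backward method; variable step size; last iterate; worst-case rate

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We consider the problem of finding a point of

$$\Omega=\operatorname{Fix}(S)\cap(A+B)^{-1}0. \tag{1}$$

Here $S:C\to C$ is nonexpansive, $A:H\to H$ is $\alpha$-inverse strongly monotone, and $B$ is maximal monotone with domain in $C$. We always assume $\Omega\ne\emptyset$.

In the *minimization case*, $A=\nabla F$ and $B=\partial G$, with $F$ convex and differentiable and $G$ proper, convex and lower semicontinuous. The zeros of $A+B$ are then the minimizers of $F+G$.

For each $\lambda>0$, the zeros of $A+B$ are the fixed points of

$$T_\lambda=J_\lambda(I-\lambda A),\qquad J_\lambda=(I+\lambda B)^{-1}.$$

Takahashi, Takahashi and Toyoda [1] solved (1) by a Halpern-type method whose step sizes satisfy $\lambda_{n+1}-\lambda_n\to0$. Cholamjiak, Kesornprom and Pholasa [2] dispensed with this condition in an inertial viscosity method. Their weak convergence theorem does not need it either.

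**Theorem 1** ([2], Theorem 3). *Let $x_0,x_1\in C$ and*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)ST_{\lambda_n}\big(x_n+\theta_n(x_n-x_{n-1})\big), \tag{2}$$

*where $\beta_n\in(0,1)$, $\lambda_n\in(0,2\alpha)$ and $0\le\theta_n\le\theta<1$. Suppose that*

*(i) $\liminf\beta_n(1-\beta_n)>0$;*

*(ii) $0<\liminf\lambda_n\le\limsup\lambda_n<2\alpha$;*

*(iii) $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$.*

*Then $\{x_n\}$ has a weak limit, which belongs to $\Omega$.*

The experiments in [2] measure progress by the sum of the two residuals,

$$E_n=\|x_n-T_{\lambda_n}x_n\|+\|x_n-Sx_n\|. \tag{3}$$

(We restore the factor $\lambda_n$ in the forward step, which is missing from the formula printed there.) Our question is the following: *if changing the step size does not affect convergence, how much can it affect $E_n$?*

For a constant step, the theory of the Krasnosel'skiĭ–Mann iteration gives the rate $O(n^{-1/2})$ for the residual of the composition $ST_\lambda$; see [3,4]. For the proximal point algorithm, Brézis and Lions [5] obtained this rate at the last iterate for arbitrary steps bounded away from zero. Liang, Fadili and Peyré [6] treated varying operators as summable perturbations of a fixed one. For general varying operators, including schemes of the form (2), Cortild and Peypouquet [7, Remark 2.4] bounded the smallest residual up to time $n$. In our setting, too, $\min_{j\le n}E_j=O(n^{-1/2})$. We have found no earlier determination of the last-iterate behaviour of (3) under changing steps.

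To isolate the effect of the steps, we fix $0<a<b<2\alpha$ and $\beta\in(0,1)$, and study

$$x_{n+1}=R_nx_n:=\beta x_n+(1-\beta)ST_{\lambda_n}x_n,\qquad \lambda_n\in[a,b],\quad x_1\in C,\quad \operatorname{dist}(x_1,\Omega)\le1. \tag{4}$$

This is a special case of Theorem 1. Inertia is discussed in Remark 2. Table 1 lists our results.

**Table 1.** The supremum of $E_n$ for (4) over all spaces and data, for large $n$. The extremal examples depend on $n$.

| Operators | Step sizes | Worst-case $E_n$ |
|---|---|---|
| general | at most $k$ changes | order $n^{-1/2^{k+2}}$ (Theorem 2) |
| general | changes of size at most $\varepsilon\le1$ | order $(1/n+\varepsilon)^{1/4}$ (Theorem 3) |
| general | arbitrary, or merely nonincreasing | order $1$ (Remark 1) |
| minimization case | arbitrary | between two negative powers of $\log n$ (Theorem 4) |

The upper bounds in Theorems 2 and 3 follow quickly from standard inequalities. The main work lies in the matching examples and in Theorem 4. Building an operator around a prescribed orbit is a classical idea; see Genel and Lindenstrauss [8] and Hundal [9]. The upper bound in Theorem 4 uses an earlier iterate as a comparison point, as in Shamir and Zhang [10], together with the hole-filling device of Widman [11].

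## 2. Preliminaries

The letters $c$ and $K$ denote positive constants which depend only on $a,b,\alpha,\beta$ and may change from line to line. The constants in $O(\cdot)$ and the threshold implied by "large $n$" have the same dependence. A linear operator $M$ is *skew* if $\langle Mx,x\rangle=0$ on its domain. In finite dimension, an everywhere defined skew operator is maximal monotone, so $(I+M)^{-1}$ is firmly nonexpansive.

The following three lemmas are standard. We include their short proofs.

**Lemma 1.** *Let $\lambda,\mu\in[a,b]$ and $x,y\in H$.*

*(i) $\|T_\lambda x-T_\lambda y\|^2\le\|x-y\|^2-\big(1-\frac b{2\alpha}\big)\|(x-T_\lambda x)-(y-T_\lambda y)\|^2$.*

*(ii) $\|T_\mu x-T_\lambda x\|\le|1-\mu/\lambda|\,\|x-T_\lambda x\|$.*

*(iii) In the minimization case, put $\Phi=F+G-\min(F+G)$ and $w=T_\lambda x$. Then*

$$\langle x-w,u-w\rangle\le\lambda(\Phi(u)-\Phi(w))+\|x-w\|^2\qquad(u\in H).$$

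**Proof.** (i) Put $p=T_\lambda x-T_\lambda y$, $e=x-y-p$ and $d=Ax-Ay$. Monotonicity of $B$ gives

$$\langle e,p\rangle\ge\lambda\langle d,p\rangle\ge\lambda\big(\alpha\|d\|^2-\|d\|\|e\|\big)\ge-\frac{\lambda}{4\alpha}\|e\|^2.$$

Now expand $\|x-y\|^2=\|p+e\|^2$.

(ii) Put $w=T_\lambda x$ and $g=(x-w)/\lambda-Ax\in Bw$. Then $w=J_\mu(w+\mu g)$, so

$$\|T_\mu x-w\|\le\|x-\mu Ax-w-\mu g\|=|1-\mu/\lambda|\,\|x-w\|.$$

(iii) Since $F$ is convex and $\nabla F$ is $1/\alpha$-Lipschitz,

$$F(u)\ge F(w)+\langle\nabla F(x),u-w\rangle-\frac1{2\alpha}\|x-w\|^2.$$

Add $G(u)\ge G(w)+\langle g,u-w\rangle$, multiply by $\lambda$, and use $\lambda<2\alpha$. □

For a sequence generated by (4), fix $z\in\Omega$ with $\|x_1-z\|\le1$ and write

$$w_j=T_{\lambda_j}x_j,\qquad e_j=\|x_j-w_j\|,\qquad v_j=\|x_j-Sw_j\|.$$

Thus $\|x_{j+1}-x_j\|=(1-\beta)v_j$ and $E_j\le2e_j+v_j$.

**Lemma 2.** *The points $x_j$, $w_j$, $Sw_j$ lie in the closed unit ball about $z$, and*

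$$\sum_j(e_j^2+v_j^2)\le K,\qquad E_j\le K\sqrt{v_j},\qquad v_{j+1}\le v_j+\frac{|\lambda_{j+1}-\lambda_j|}{a}\,e_j. \tag{5}$$

**Proof.** For every $u\in H$,

$$\|x_{j+1}-u\|^2=\beta\|x_j-u\|^2+(1-\beta)\|Sw_j-u\|^2-\beta(1-\beta)v_j^2. \tag{6}$$

By Lemma 1(i), $\|Sw_j-z\|^2\le\|w_j-z\|^2\le\|x_j-z\|^2-ce_j^2$. With (6), this proves the assertion about the ball and the first estimate. It also gives

$$ce_j^2\le\|x_j-z\|^2-\|Sw_j-z\|^2\le2v_j.$$

As $v_j\le2$, the second estimate follows. Finally,

$$v_{j+1}\le\|x_{j+1}-Sw_j\|+\|w_j-w_{j+1}\|\le\beta v_j+\|x_{j+1}-x_j\|+\|T_{\lambda_{j+1}}x_j-T_{\lambda_j}x_j\|,$$

and Lemma 1(ii) applies. □

**Lemma 3.** *For any points $\tilde x_1,\dots,\tilde x_n\in C$,*

$$\|x_n-\tilde x_n\|\le\|x_1-\tilde x_1\|+\sum_{j<n}\|\tilde x_{j+1}-R_j\tilde x_j\|.$$

**Proof.** Each $R_j$ is nonexpansive, so the claim follows by induction. □

## 3. Rate Theorems for the Inclusion Problem

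We call an instance of (4) a *skew instance* if $C=H$ is finite-dimensional, $A=0$, $B$ is skew, $S=(I+M)^{-1}$ with $M$ skew, and $\|x_1\|=1$. In this case $0\in\Omega$.

In our examples the iterate is a bump travelling slowly along the real line. It passes through regions where $S$ pushes it forward and $J_\lambda$ pushes it back almost equally hard. Lowering $\lambda$ in such a region spoils the cancellation, and the bump leaves at a much higher speed. In the next lemma, $\eta_i$ are the successive speeds, $g_i$ the strengths of the opposing pushes, and $d_i$ the decreases of the step size.

**Lemma 4.** *There are constants $\delta_0\in(0,1)$ and $c>0$ with the following property. Let $k\ge0$. Take positive numbers $\eta_0$, $g_0,\dots,g_k$ and $d_0,\dots,d_{k-1}$ with $\sum d_i\le b-a$, and positive integers $N_0,\dots,N_{k-1}$. Put*

$$\eta_{i+1}=\eta_i+d_ig_i,\qquad L_i=\Big\lceil\frac7{(1-\beta)\eta_i}\Big\rceil.$$

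*Suppose that*

$$\sum_{i\le k}L_i+\sum_{i<k}N_i\le\frac{3n}4, \tag{7}$$

$$\Sigma:=n\eta_0^2+\sum_{i\le k}\Big(\eta_i+\frac{g_i^2}{\eta_i}\Big)+\sum_{i<k}N_i\big(g_i^2+\eta_{i+1}^2\big)\le\delta_0. \tag{8}$$

*Divide the transitions $j\to j+1$, $1\le j<n$, into an initial block followed by blocks of lengths $L_0,N_0,L_1,\dots,N_{k-1},L_k$. Call the block corresponding to $N_i$ the $i$-th ramp. Start with $\lambda_1=b$, lower the step by $d_i/N_i$ at each transition of the $i$-th ramp, and leave it unchanged otherwise.*

*Then some skew instance satisfies $E_n\ge cg_k$. For the same instance, this remains true if the steps $\lambda_j$, $j\le n/4$, are replaced by arbitrary positive numbers.*

**Proof.** *Step 1: the path.* Put $h_1=\eta_0$. Let $h_j$ increase by $g_id_i/N_i$ at each transition of the $i$-th ramp and stay unchanged otherwise. It therefore passes from $\eta_i$ to $\eta_{i+1}$ during that ramp. Define

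$$\tau_1=0,\qquad\tau_{j+1}=\tau_j+(1-\beta)h_j.$$

For $i<k$, let $I_i$ be the closed interval traversed by $\tau_j$ during the $i$-th ramp, and put $I_k=\{\tau_n\}$. These sets are at least $7$ apart. Choose a smooth function $g$ on $\mathbb R$ such that:

- $g=g_i$ within distance $2$ of $I_i$;
- $g=0$ at points whose distance from every $I_i$ is at least $3$;
- $|g|+|g'|+|g''|\le Kg_i$ within distance $4$ of $I_i$.

Fix, once and for all, a real smooth function $\xi$ supported in $[-\frac12,\frac12]$ with $\|\xi\|_{L^2}=1$. Working in $L^2(\mathbb R)$, put

$$Df=gf'+\tfrac12g'f,\qquad z_j=\xi(\cdot-\tau_j),\qquad m_j=h_jz_j'+\lambda_jDz_j.$$

Integration by parts shows that $D$ is skew on $C_c^\infty(\mathbb R)$.

*Step 2: the operators.* We claim that

$$\langle m_j,z_l\rangle+\langle m_l,z_j\rangle=0\qquad(1\le j\le l\le n). \tag{9}$$

If $\tau_l-\tau_j\ge1$, both terms vanish because the supports do not overlap.

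Suppose that $\tau_l-\tau_j<1$. With $\varphi_r=h_r+\lambda_rg$, we have $m_r=\varphi_rz_r'+\frac12\varphi_r'z_r$. By construction, $\varphi_{r+1}=\varphi_r$ on $[\tau_r-2,\tau_r+2]$ for every $r<n$. Hence $\varphi_j=\varphi_l$ on $[\tau_j-1,\tau_l+1]$, and the left side of (9) equals $\int(\varphi_jz_jz_l)'=0$.

Let $H$ be the span of all $z_j,z_j',Dz_j$ with $j\le n$. Let $B=-P_HD|_H$, where $P_H$ is the orthogonal projection. Then $B$ is skew and

$$m_j+\lambda_jBz_j=h_jz_j'. \tag{10}$$

Distinct translates of $\xi$ are linearly independent. So $M_0z_j=m_j$ defines a linear map on $V=\operatorname{span}\{z_j\}$, and it is skew by (9). The operator

$$M=M_0P_V-(M_0P_V)^*(I-P_V)$$

is a skew extension of $M_0$ to $H$. Put $S=(I+M)^{-1}$ and $x_1=z_1$. Note that $S(z_j+m_j)=z_j$.

*Step 3: the orbit follows the path.* Put $\tilde x_j=z_j+h_jz_j'$. Let $\gamma_j=g_i$ if $\operatorname{dist}(\tau_j,I_i)<7/2$, and $\gamma_j=0$ if there is no such $i$. By (10),

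$$(I+\lambda_jB)(z_j+m_j)=\tilde x_j+\lambda_jBm_j.$$

Therefore

$$\|J_{\lambda_j}\tilde x_j-(z_j+m_j)\|\le b\|Dm_j\|\le K\gamma_j(h_j+\gamma_j),$$

and so $R_j\tilde x_j=z_j+\beta h_jz_j'+O(h_j^2+\gamma_j^2)$. On the other hand, Taylor's formula gives

$$\tilde x_{j+1}=z_j-(1-\beta)h_jz_j'+h_jz_j'+O\big(h_j^2+|h_{j+1}-h_j|\big).$$

Consequently,

$$\|\tilde x_{j+1}-R_j\tilde x_j\|\le K\big(h_j^2+\gamma_j^2+|h_{j+1}-h_j|\big). \tag{11}$$

By (8), every $\eta_i$ is at most $1$. At most $N_i+K/\eta_i$ of the points $\tau_j$ lie within distance $7/2$ of $I_i$, where $N_k=0$. Also $L_i\eta_i^2\le K\eta_i$ and $\sum_j|h_{j+1}-h_j|\le\eta_k$. Thus the right sides of (11) sum to at most $K\Sigma$. Lemma 3 now yields $\|x_n-z_n\|\le K\Sigma$.

*Step 4: the residual.* We have $\|J_{\lambda_n}z_n-z_n\|\le b\|Bz_n\|\le Kg_k$, and $2g_k\le\eta_k+g_k^2/\eta_k\le\Sigma$. Hence $\|w_n-z_n\|\le K\Sigma$. Since $g=g_k$ near the support of $z_n$,

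$$|\langle Bw_n,z_n'\rangle|=g_k|\langle w_n,z_n''\rangle|\ge g_k\big(\|\xi'\|^2-K\Sigma\|\xi''\|\big).$$

If $\delta_0$ is small enough, we obtain $E_n\ge e_n=\lambda_n\|Bw_n\|\ge cg_k$.

Finally, let $j\le n/4$. By (7), $\tau_j$ lies at least $7$ to the left of $I_0$. Thus $B\tilde x_j=0$, and $R_j\tilde x_j$ does not depend on $\lambda_j$. Since $A=0$, the map $R_j$ is nonexpansive for every positive step, and the last assertion follows. □

**Theorem 2.** *Let $k\ge0$ be an integer.*

*(i) If $\lambda_{j+1}\ne\lambda_j$ for at most $k$ indices $j<n$, then every sequence (4) satisfies*

$$E_n\le Kn^{-1/2^{k+2}}.$$

*(ii) For every large $n$, there are a skew instance and nonincreasing steps in $[a,b]$, with at most $k$ changes, such that*

$$E_n\ge cn^{-1/2^{k+2}}.$$

*The constants and the threshold for $n$ do not depend on $k$.*

**Proof.** (i) We may assume $k<n$. The step is constant on some block of at least $n/(k+1)$ consecutive indices. By (5), $v_j$ is nonincreasing on this block, so at its last index $v_j\le K\sqrt{(k+1)/n}$.

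At a change of step, (5) gives $v_{j+1}\le K_1\sqrt{v_j}$, where we may take $K_1^2\ge K$. At all other transitions $v_{j+1}\le v_j$. Each change therefore replaces our bound for $v_j/K_1^2$ by its square root. Hence

$$v_n\le K_1^2\Big(\frac{k+1}n\Big)^{1/2^{k+1}}\le2K_1^2\,n^{-1/2^{k+1}}.$$

Now use $E_n\le K\sqrt{v_n}$.

(ii) For $k=\lfloor\log_2\log_2n\rfloor$ we have $n^{-1/2^{k+2}}\ge2^{-1/2}$. It is therefore enough to treat $k\le\log_2\log_2n$. Put $\ell=\min\{b-a,\frac12\}$. For $\delta\in(0,1)$, choose

$$\eta_0=\frac\delta{\sqrt n},\qquad N_i=1,\qquad d_i=\ell\,2^{i-k},\qquad g_i=\delta\,2^{i-k}\sqrt{\eta_i}.$$

Then

$$\eta_{i+1}=\eta_i+\ell\delta\,4^{i-k}\sqrt{\eta_i}. \tag{12}$$

It follows that $\sqrt{\eta_{i+1}}\le\sqrt{\eta_i}+\delta4^{i-k}$, and hence $\sqrt{\eta_i}\le\sqrt{\eta_0}+\delta4^{i-k}$. Thus

$$\sum_{i\le k}\eta_i\le2(k+1)\eta_0+3\delta^2\le K\delta,\qquad\sum_{i\le k}\frac{g_i^2}{\eta_i}\le2\delta^2.$$

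These estimates give $\Sigma\le K\delta$. Fix $\delta$ so that (8) holds. The left side of (7) is at most $K(k+1)\sqrt n/\delta$, so (7) holds for large $n$.

Dropping the first term on the right of (12) and iterating, we obtain

$$\eta_k\ge\eta_0^{1/2^k}\prod_{r=1}^k\big(\ell\delta4^{-r}\big)^{2^{1-r}}\ge4^{-4}\ell^2\delta^3\,n^{-1/2^{k+1}}.$$

Lemma 4 gives $E_n\ge c\delta\sqrt{\eta_k}$, as required. □

**Remark 1.** If $k(n)$ changes are allowed, the worst-case value of $E_n$ tends to zero if and only if

$$\log_2\log_2n-k(n)\to\infty.$$

In particular, the hypotheses of Theorem 1 yield no uniform rate for $E_n$, even for linear operators and nonincreasing steps. This does not delay the first success of a stopping test based on $E_j$, because $\sum E_j^2\le K$. It means that the residual can fall to $O(n^{-1/2})$ and then return to order one.

The next theorem quantifies the effect of a bound on $\lambda_{n+1}-\lambda_n$, the quantity controlled in [1].

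**Theorem 3.** *Let $0\le\varepsilon\le1$.*

*(i) If $|\lambda_{j+1}-\lambda_j|\le\varepsilon$ for all $j<n$, then every sequence (4) satisfies $E_n\le K(1/n+\varepsilon)^{1/4}$.*

*(ii) For every large $n$, there are a skew instance and nonincreasing steps in $[a,b]$ obeying this restriction such that $E_n\ge c(1/n+\varepsilon)^{1/4}$.*

*The constants and the threshold for $n$ do not depend on $\varepsilon$.*

**Proof.** (i) Let $L=\min\{n,\lceil1/\varepsilon\rceil\}$, with $L=n$ if $\varepsilon=0$. By (5), some $m\in(n-L,n]$ satisfies $v_m\le K/\sqrt L$. By (5) and the Cauchy–Schwarz inequality,

$$v_n\le v_m+\frac\varepsilon a\sum_{j=m}^{n-1}e_j\le\frac K{\sqrt L}+K\varepsilon\sqrt L\le K(1/n+\varepsilon)^{1/2}.$$

Again use $E_n\le K\sqrt{v_n}$.

(ii) If $\varepsilon<1/n$, apply Theorem 2(ii) with $k=0$. Otherwise, let $k\ge0$ be the least integer with $8^{-k}\sqrt\varepsilon\le n^{-1/2}$. Put $\eta_i=\delta8^{i-k}\sqrt\varepsilon$ and $g_k=\delta\sqrt{\eta_k}$. With $\ell$ as above, choose for $i<k$

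$$d_i=\ell\,2^{i-k},\qquad g_i=\frac{7\eta_i}{d_i}=\frac{7\delta}{\ell}4^{i-k}\sqrt\varepsilon,\qquad N_i=\Big\lceil\frac{d_i}\varepsilon\Big\rceil\le\frac2\varepsilon.$$

Then $\eta_{i+1}=\eta_i+d_ig_i$, and each change of step is at most $\varepsilon$. For $i<k$,

$$g_i^2/\eta_i\le K\delta2^{i-k},\qquad N_i(g_i^2+\eta_{i+1}^2)\le K\delta^216^{i-k}.$$

Also $n\eta_0^2\le\delta^2$, $g_k^2/\eta_k=\delta^2$ and $\sum\eta_i\le2\delta$. So $\Sigma\le K\delta$, and we fix $\delta\in(0,1)$ so that (8) holds.

Since $\eta_0\ge\delta/(8\sqrt n)$ and $k\le K\log n$, the left side of (7) is at most $K\sqrt n/\delta+K\log n+n/2$. Thus (7) holds for large $n$, and Lemma 4 gives $E_n\ge c\delta^{3/2}\varepsilon^{1/4}$. □

## 4. Rate Theorem for the Minimization Problem

In this section $A=\nabla F$ and $B=\partial G$. We use the function $\Phi\ge0$ of Lemma 1(iii) and put

$$\psi_j=\Phi(w_j)+e_j^2+v_j^2,$$

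so that $E_j^2\le5\psi_j$. Inequality (13) below is the feature which the skew examples lack. It compares two parts of the orbit even though they use different step sizes.

**Lemma 5.** *In the minimization case, every sequence (4) satisfies $\sum_j\psi_j\le K$. Moreover, for all $i,j,m$,*

$$\|x_{i+1}-x_{j+1}\|^2\le\|x_i-x_j\|^2+K(\psi_i+\psi_j), \tag{13}$$

$$c\psi_j\le\|x_j-w_m\|^2-\|x_{j+1}-w_m\|^2+K\sqrt{\psi_m}. \tag{14}$$

**Proof.** Lemma 1(iii) gives $\langle x_i-w_i,w_j-w_i\rangle\le b\Phi(w_j)+e_i^2$. Using this and the symmetric inequality, we get

$$\begin{aligned}\|x_i-x_j\|^2&\ge\|w_i-w_j\|^2+2\langle(x_i-w_i)-(x_j-w_j),w_i-w_j\rangle\\&\ge\|w_i-w_j\|^2-K(\psi_i+\psi_j).\end{aligned}$$

Now (13) follows from (4), the convexity of $\|\cdot\|^2$ and the nonexpansiveness of $S$.

Next let $u\in C$ satisfy $\|u-z\|\le1$ and $\Phi(u)<\infty$. Put

$$\rho(u)=\Phi(u)+\|u-Su\|+\sup_{\lambda\in[a,b]}\|u-T_\lambda u\|,\qquad\Delta=\|x_j-u\|^2-\|w_j-u\|^2.$$

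All points involved lie in the unit ball about $z$. Parts (i) and (iii) of Lemma 1 therefore give, respectively,

$$\Delta\ge ce_j^2-K\rho(u),\qquad\Delta\ge2a\Phi(w_j)-e_j^2-2b\rho(u).$$

A suitable fixed convex combination yields $\Delta\ge c(\Phi(w_j)+e_j^2)-K\rho(u)$. Since $\|Sw_j-u\|^2\le\|w_j-u\|^2+K\rho(u)$, identity (6) gives

$$c\psi_j\le\|x_j-u\|^2-\|x_{j+1}-u\|^2+K\rho(u).$$

For $u=z$ we have $\rho(z)=0$, so $\sum\psi_j\le K$.

For $u=w_m$ we have $\|u-Su\|\le e_m+v_m$ and $\|u-T_{\lambda_m}u\|\le e_m$. Lemma 1(ii) and the bound $\psi_m\le K$ then give $\rho(w_m)\le K\sqrt{\psi_m}$. This proves (14). □

**Theorem 4.** *There are $\kappa,\kappa'>0$, depending only on $a,b,\alpha,\beta$, such that the following hold for $n\ge3$.*

*(i) In the minimization case, every sequence (4), with arbitrary steps in $[a,b]$, satisfies*

$$E_n\le K(\log n)^{-\kappa}.$$

*(ii) There is an instance of the minimization case, of dimension $O(1+\log\log n)$, for which*

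$$E_n\ge c(\log n)^{-\kappa'}.$$

*In this instance $F=0$, $G$ is a weighted $\ell^1$ seminorm, $S$ is linear and firmly nonexpansive, and the steps take at most two values.*

**Proof.** (i) Since $E_n\le4$, we may assume that $n$ is large. Write

$$Q(l)=\sum_{j=n-l+1}^n\psi_j\le K.$$

Let $l\ge2$ be an integer with $l^{10}\le n$, and put $p=n-l+1$. Since $l+l^4+l^9\le l^{10}$, all indices chosen below exceed $n-l^{10}$.

Choose $m\in[p-l^4,p-1]$ with $\psi_m\le Kl^{-4}$. Summing (14) over $p\le j\le n$ and using $\|x_m-w_m\|\le Kl^{-2}$, we find

$$cQ(l)\le\|x_p-x_m\|^2+K/l. \tag{15}$$

Put $d=p-m\le l^4$. By the Cauchy–Schwarz inequality,

$$\sum_i\|x_{i+d}-x_i\|^2\le d^2\sum_jv_j^2\le Kl^8.$$

Hence some $i\in[m-l^9,m-1]$ satisfies $\|x_{i+d}-x_i\|^2\le K/l$. Apply (13) to the pairs $(j,j+d)$ for $i\le j<m$. Only terms $\psi_r$ with $i\le r<p$ occur, each at most twice. Therefore

$$\|x_p-x_m\|^2\le K/l+K\big(Q(l^{10})-Q(l)\big). \tag{16}$$

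By (15) and (16), $Q(l)\le K_2(Q(l^{10})-Q(l))+K_2/l$ for a constant $K_2$. With $\vartheta=K_2/(1+K_2)<1$, this gives

$$Q(l)\le\vartheta\,Q(l^{10})+1/l.$$

Iterating, we obtain $Q(l)\le K\vartheta^t+K/l$ whenever $l^{10^t}\le n$.

Take $l=\lceil\log n\rceil$ and the largest such integer $t$. For large $n$ we have $10^{t+1}>\log n/\log l\ge\sqrt{\log n}$. Thus

$$E_n^2\le5Q(l)\le K(\log n)^{-\frac12\log_{10}(1/\vartheta)}+\frac K{\log n},$$

which proves (i).

(ii) The example is a chain of oscillators of increasing frequency. Soft thresholding holds each one at rest until the previous one has loaded it, and a decrease of the step then releases it.

*Step 1: the operators.* Increasing $a$ if necessary, we may assume $b/\sqrt2\le a<b$. Let $\delta\in(0,\frac14]$, to be fixed below, and put

$$k=\lceil\log_{3/2}\log_2n\rceil,\qquad q=\frac{1-a/b}{\sqrt2},\qquad r_i=q^i,$$

$$\omega_{k+1}=(\delta r_k)^2,\qquad\omega_i=\omega_{i+1}^{3/2}\quad(0\le i\le k).$$

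Then $\omega_i\le\omega_{i+1}/4$ and $\omega_1\le2^{-(3/2)^k}\le1/n$.

Let $C=H$ have the orthonormal basis $\mathbf p_0,\dots,\mathbf p_{k+1},\mathbf s_1,\dots,\mathbf s_{k+1}$. Denote the coordinates of $x$ by $p_i$ and $s_i$. Define

$$G(x)=\frac1b\sum_{i=1}^{k+1}\omega_ir_{i-1}|s_i|,\qquad Mx=\sum_{i=1}^{k+1}\omega_i\big[s_i(\mathbf p_{i-1}-\mathbf p_i)-(p_{i-1}-p_i)\mathbf s_i\big].$$

The operator $M$ is skew and $\|M\|\le K$. Put $F=0$ and $S=(I+M)^{-1}$. Then $0\in\Omega$.

*Step 2: the path.* Put $\zeta_0=\mathbf p_0$ and $\zeta_i=\zeta_{i-1}+r_i(\mathbf p_i-\mathbf p_{i-1})$. For $1\le i\le k$, stage $i$ joins $\zeta_{i-1}$ to $\zeta_i$ by two consecutive arcs of the form

$$Z(\phi)=\zeta_{i-1}+p(\phi)(\mathbf p_i-\mathbf p_{i-1})+s(\phi)\mathbf s_i.$$

The arcs and their step sizes are

$$\begin{aligned}\lambda&=a:&(p,s)&=r_i\Big(\frac{1-\cos\phi}{\sqrt2},\ \sin\phi\Big),&0&\le\phi\le\frac\pi2,\\ \lambda&=b:&(p,s)&=r_i\big(\sin\phi,\ \sqrt2\cos\phi\big),&\frac\pi4&\le\phi\le\frac\pi2.\end{aligned}$$

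On both arcs,

$$\sqrt2\,p'=s,\qquad\sqrt2\,s'=\Big(1-\frac\lambda b\Big)r_{i-1}-2p,\qquad s\ge0,\qquad0\le p\le\frac\lambda br_i. \tag{17}$$

The last inequality uses $a/b\ge1/\sqrt2$. From (17), $\sqrt2\langle Z,Z'\rangle=-(\lambda/b)r_{i-1}s\le0$. So $\|Z\|\le1$ along the whole path. Put

$$f=\frac\lambda b\,\omega_ir_{i-1}\mathbf s_i+\omega_{i+1}p\,\mathbf s_{i+1}.$$

The inequalities in (17) show that $f\in\lambda\partial G(Z)$, that is, $J_\lambda(Z+f)=Z$.

In the sum defining $MZ$, the terms of index greater than $i+1$ vanish. The term of index $i+1$ cancels the second term of $f$. The terms of index less than $i$ add up to $O(\omega_{i-1})$. The equations in (17) therefore give

$$MZ+f=-\sqrt2\,\omega_iZ'+O(\omega_{i-1}). \tag{18}$$

Both $Z$ and $MZ$ lie in the span of $\mathbf p_0,\dots,\mathbf p_i,\mathbf s_1,\dots,\mathbf s_{i+1}$. On this span $\|Mx\|\le K\omega_{i+1}\|x\|$. Since $S=I-M+SM^2$, it follows that

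$$SZ=Z-MZ+O(\omega_{i+1}^2). \tag{19}$$

*Step 3: the orbit follows the path.* Sample each arc of stage $i$ from its left endpoint, with spacing $\sqrt2(1-\beta)\omega_i$ in $\phi$. List the resulting triples $(Z_j,f_j,\lambda_j)$ in order and append $(\zeta_k,0,b)$. Put $\tilde x_j=Z_j+f_j$. In stage $i$, (18) and (19) give

$$\begin{aligned}R_j\tilde x_j&=\tilde x_j-(1-\beta)(MZ_j+f_j)+O(\omega_{i+1}^2)\\&=\tilde x_j+\sqrt2(1-\beta)\omega_iZ_j'+O(\omega_{i+1}^2+\omega_{i-1}).\end{aligned}$$

Suppose that samples $j$ and $j+1$ belong to the same arc. Then $\|f_{j+1}-f_j\|\le K\omega_i\omega_{i+1}$, and Taylor's formula gives

$$\|\tilde x_{j+1}-R_j\tilde x_j\|\le K(\omega_{i+1}^2+\omega_{i-1}).$$

There are at most $K/\omega_i$ such transitions in stage $i$.

At the last sample of either arc, the error is at most $K\omega_{i+1}$. Indeed, $\|Z_{j+1}-Z_j\|\le K\omega_i$ and $\|f_j\|+\|f_{j+1}\|\le K\omega_{i+1}$, because $p=0$ at the start of a new stage.

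The sum of all errors is thus at most

$$K\sum_{i=1}^k\Big(\frac{\omega_{i+1}^2+\omega_{i-1}}{\omega_i}+\omega_{i+1}\Big)\le K\sum_{i=1}^k\omega_{i+1}^{1/2}\le K\delta r_k.$$

*Step 4: the residual.* The first arc contains at least $1/\omega_1\ge n$ samples. Keep the last $n$ entries of the list, renumber them from $1$, and start (4) at $x_1=Z_1$. Since $\|f_1\|\le K\omega_{k+1}$, Lemma 3 gives $\|x_n-\zeta_k\|\le K\delta r_k$.

Fix $\delta$ so that this is at most $r_k/4$. The coordinates of $x_n$ then satisfy $p_k-p_{k+1}\ge r_k/2$, so $\|Mx_n\|\ge\omega_{k+1}r_k/2$. Since $Mx_n=(I+M)(x_n-Sx_n)$,

$$E_n\ge c\,\omega_{k+1}r_k=c\,\delta^2q^{3k}.$$

This proves (ii) with $\kappa'=3\log_{3/2}(1/q)$. □

**Remark 2.** The upper bounds tolerate summable inertia. Consider (2) with $\beta_n=\beta$ and $\lambda_n\in[a,b]$. Put $\sigma_j=\theta_j\|x_j-x_{j-1}\|$ and assume $\operatorname{dist}(x_1,\Omega)+\sum\sigma_j\le1$. Then $\|x_{j+1}-R_jx_j\|\le\sigma_j$, so $\operatorname{dist}(x_j,\Omega)\le1$ for all $j$.

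Start (4) from $x_{\lceil n/2\rceil}$ and compare the two sequences by Lemma 3. The expression (3) is $4$-Lipschitz in $x_n$. Hence parts (i) of Theorems 2–4 remain valid, with a larger $K$, after adding $4\sum_{j\ge n/2}\sigma_j$ to their right sides.

**Remark 3.** The exponents $\kappa$ and $\kappa'$ obtained above do not match, and we do not know the optimal power of the logarithm. Theorem 4 does show that a uniform rate exists in the minimization case and that it cannot be polynomial in $n$.

## 5. Examples

We finish with consequences for a single infinite sequence of steps.

**Example 1.** The upper bounds can be applied to the orbit restarted at $\lceil n/2\rceil$. If $|\lambda_{j+1}-\lambda_j|\le j^{-\sigma}$ with $0<\sigma\le1$, Theorem 3 gives $E_n=O(n^{-\sigma/4})$. If the step changes only when $j$ is a power of two, the restarted orbit sees at most one change, and Theorem 2 gives $E_n=O(n^{-1/8})$.

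**Example 2.** Let $\mu_n>0$ tend to zero, however slowly. We construct one instance of (4), with linear operators and nonincreasing steps, for which

$$\limsup_{n\to\infty}E_n/\mu_n=\infty.$$

Put $b_l=a+(b-a)/l$. Apply the construction of Theorem 2(ii) to the interval $[b_{l+1},b_l]$ with $k=\lfloor\log_2\log_2n\rfloor$. For all sufficiently large $n$, it gives a skew instance with $E_n\ge c_l$, where $c_l>0$ does not depend on $n$. Starting from $n_0=0$, choose such an $n=n_l\ge4n_{l-1}$ with $\mu_{n_l}\le2^{-l}c_l/l$. Denote the instance by $(H_l,B_l,S_l,x_1^{(l)})$.

Use its steps for $n_{l-1}<j\le n_l$. The resulting sequence $\{\lambda_j\}$ is nonincreasing. Let

$$C=H=\bigoplus_lH_l,\qquad A=0,\qquad B=\bigoplus_lB_l,\qquad S=\bigoplus_lS_l,\qquad x_1=\big(2^{-l}x_1^{(l)}\big)_{l\ge1},$$

where $B$ has its natural domain. Then $B$ is maximal monotone, $S$ is firmly nonexpansive, $0\in\Omega$ and $\|x_1\|\le1$.

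By the last assertion of Lemma 4, the steps up to time $n_{l-1}$ do not spoil the estimate in the $l$-th component. By linearity,

$$E_{n_l}\ge2^{-l}c_l\ge l\mu_{n_l}.$$

Thus even monotone steps, which satisfy $\sum|\lambda_{n+1}-\lambda_n|<\infty$, guarantee no prescribed rate for $E_n$.
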